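# Decentralized Asynchronous Multi-player Bandits with Adversarial Rewards and No Collision Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized asynchronous multi-player bandits, players join and leave at arbitrary times and have no common clock. The known guarantee for this model, due to Fan, Zhao, Li and Wang (2025), needs i.i.d. rewards, a gap between the means, observable collisions, and twice as many arms as active players. We show that none of these is needed.

Our players are identical, share no randomness, and cannot tell a collision from a zero reward. Against every oblivious choice of rewards, arrivals and departures, their regret over $T$ steps with $K$ arms is
$$O\big(mK^{3/2}\sqrt{MT}\,\log^{3/2}(KT)\big).$$
Here $M$ and $m\le K$ are known bounds on the total and the simultaneous number of players. The benchmark may choose new arms whenever the population changes. The dependence on $M$ and $T$ is optimal up to logarithms, even for a central controller. If the players share a secret random string, the bound also holds against an adversary who chooses rewards, arrivals and departures adaptively.

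## 1 Introduction

In a multi-player multi-armed bandit (MP-MAB), several players repeatedly choose among $K$ arms, and players who choose the same arm receive nothing. The problem models radios that share channels without a controller. Most algorithms rest on three assumptions: a fixed population starts together, collisions are observed, and rewards are i.i.d. All three are doubtful in the motivating applications. Devices switch on and off independently, a failed transmission does not reveal its cause, and outside interference need not be stationary (Boursier and Perchet, 2024).

Two recent papers remove different parts of this list. Fan et al. (2025) allow arbitrary arrivals and departures with no common clock, but keep collision sensing and i.i.d. rewards. For $m\le K/2$ and minimum gap $\Delta$, the leading terms of their regret are $O(m^{3/2}M\sqrt{T\log T}+mKM\log T/\Delta^2)$. Gan (2026) obtains $\tilde O(m^{3/2}\sqrt{KT})$ regret for adversarial rewards without collision sensing, refuting a conjecture of Bubeck et al. (2020). That algorithm needs a fixed, known number of labeled players with a common clock.

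This leaves open whether cooperation is possible when all three assumptions fail. We know of no sublinear bound for adversarial rewards with arrivals, departures and no common clock, even when collisions are observed. Appendix A discusses related work and the origin of the ideas we use.

### 1.1 Our Contribution

We show that square-root regret survives the removal of all three assumptions. There are three challenges.

(i) **Silence proves nothing.** The adversary can set all rewards to zero for as long as it likes. No waiting time tells a newcomer that she is alone, or that she has been heard.

(ii) **The adversary can forge players.** By zeroing the arms that a player would have pulled, it reproduces that player's signals exactly. It can therefore announce false arrivals and false clocks at all times.

(iii) **Meetings must be rare.** If play changes only at meetings $L$ steps apart, the usual batching bound is $\sqrt{LT}+T/L$, which is at best of order $T^{2/3}$.

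Our algorithm, **Echo and Steer (EAS)**, answers them as follows. For (i), all signalling players have the same chance of a positive reward, so counts of positive rewards serve as an approximate common clock. The regret of signalling is proportional to the time on this clock. For (ii), a player repeats the names she hears, and trusts only those who repeat hers. For (iii), we construct a collision-free random assignment whose marginals one player can move, in every direction, by changing only her own pull. That player runs mirror descent for the whole group between meetings.

The guarantee is local in time. On any interval $I$ with $N-1$ changes of population or benchmark, the regret is $NL+|I|/L$ up to a factor $\mathrm{poly}(K,\log T)$, whatever happened before $I$.

## 2 Preliminaries

There are $K\ge2$ arms, $T$ steps and $M$ players. Player $j$ is present during $[T^j_{\rm start},T^j_{\rm end}]$, and $m_t$ players are present at step $t$. An oblivious adversary, who knows the algorithm, fixes this schedule and the rewards $X_k(t)\in[0,1]$.

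A present player $j$ pulls an arm $\pi^j(t)$ and observes only
$$r^j(t)=X_{\pi^j(t)}(t)\cdot\mathbb 1[\text{no other player pulls }\pi^j(t)].$$
All players run the same algorithm with independent private randomness. A player knows $K$, $T$ and her *age*, the number of steps she has already played. She does not know $t$, $m_t$ or her departure time.

**Assumption 1.** For all $t$, we have $m_t\le m\le K$.

A *comparator* is a sequence $U$ of sets $U_t\subseteq[K]$ with $|U_t|=m_t$. The regret on an interval $I\subseteq[T]$ is
$$R(I,U)=\mathbb E\sum_{t\in I}\Big(\sum_{k\in U_t}X_k(t)-\sum_{j\text{ present}}r^j(t)\Big).$$
The *epochs* of $I$ are its maximal subintervals on which both the set of present players and $U_t$ are constant. If $U_t$ changes only with the population, $[T]$ has at most $2M+1$ epochs. The regret of Fan et al. (2025) is the special case in which $U_t$ holds the $m_t$ arms of highest mean, averaged over i.i.d. rewards.

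Our players replace each observed reward $r$ by a Bernoulli$(r)$ draw. Each $X_k(t)$ is observed by at most one player, so this is equivalent to rounding the rewards independently before they are pulled. Expected regret is unchanged. **From now on, rewards are in $\{0,1\}$.**

## 3 Algorithm

At each step a player either *roams*, which means that she signals and listens, or *exploits*. She starts as a *newcomer*. She later becomes a *member*, whose time is divided into *frames* of $L$ steps.

> **Algorithm 1: EAS, for one player.** Input: $K,T,L$ and the table of Section 3.1.
> 1. Draw a name and restart (Section 3.2).
> 2. Roam until Conditions 1–3 hold, and commit to an offset modulo $L$ (Section 3.3).
> 3. Keep roaming until the next step with that offset, and become a member at that step.
> 4. In each successive frame of $L$ steps:
>    - Restart, and roam until 150 cycles are complete or the frame ends.
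>    - If they are complete, form a roster and exploit until the frame ends (Section 3.4).

### 3.1 Notations

Let $Z=KT$ and $\ell=\lceil\ln Z\rceil$. The frame length is an integer with $5K^2\ell\le L\le T$, which forces $Z>200$. Set
$$n=80K\ell,\qquad \Lambda=2K\ell,\qquad H=169\Lambda n,\qquad \delta=5K\ell/L\le 1/K .$$
Each player draws a uniform *name* from $[Z^{10}]$. A *tag* is a pair (name, age).

For $1\le d<K$, let $\mathcal X_d=\{x\in[\delta,1-\delta]^K:\sum_kx_k=d\}$. An *anchor* is a point of some $\mathcal X_d$ whose coordinates are multiples of $1/(LZ)$. Each player stores an anchor, initially $(1/K,\dots,1/K)$.

A *message* has five fields:

- a tag;
- a *frame field*, which is an age or blank;
- an index in $[13\Lambda]$;
- an *echo*, which is a tag or blank;
- a value, which is a multiple of $1/(LZ)$ in $[0,1]$.

The set $W$ of messages has $|W|\le Z^{30}$.

The *table* has a row $C_w\in[K]^{\{0,\dots,T-1\}}$ for each message $w$, and a row $\Omega_\theta\in[0,1]^{\{0,\dots,L-1\}}$ for each tag $\theta$. A *random table* has independent uniform entries. In our main theorem the table is a fixed part of the algorithm, and the adversary knows it.

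### 3.2 Roaming

A *hit* is a step at which a roaming player receives reward 1. She groups her hits consecutively: $n$ hits form a *window*, 13 windows form a *call*, and $13\Lambda$ calls form a *cycle*. A cycle thus has $H$ hits. A call ends with its last hit, and the next call begins at the following step. A *restart* abandons any unfinished window, call and cycle, and begins a new cycle.

**Sending.** At the start of a cycle, the player lists the tags of the messages she heard during her preceding call. The list is empty after a restart. The message of the $c$-th call of the cycle consists of:

- her name and her age at the start of the call (we say she *issues* this tag at that step);
- her age at the start of her current frame, or blank if she is a newcomer;
- the index $c$;
- the $c$-th tag on her list, or blank if there is none;
- the $c$-th coordinate of her anchor, or 0 if $c>K$.

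If the call begins at step $s$ with message $w$, she pulls $C_w(t-s)$ at each step $t$ of the call.

**Listening.** Suppose she completes a window with hits at steps $t_1<\dots<t_n$ on arms $k_1,\dots,k_n$. A pair $(w,s)$ *fits* the window if
$$t_n-T<s\le t_1\qquad\text{and}\qquad C_w(t_a-s)\ne k_a\ \text{ for all }a\in[n].$$
She *hears* every pair that fits. Only time differences occur here, so she can compute with her own clock.

A hit proves that nobody else pulled that arm. So if a window lies inside another player's call, the listener hears that call's message with its true starting step. We then say that she hears it *properly*. She may also hear messages that nobody is sending.

Let $J$ be an interval ending at the current step. An *answer for $J$* is a heard message whose name is not hers and whose echo is a tag that she issued during $J$.

### 3.3 Scanning Phase

Once a newcomer has played $2L$ steps, she performs a test after each step. Let $J$ be the last $2L$ steps. For each name on an answer for $J$, she estimates the sender's arrival time by
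$$\min\{s-(\text{age in the tag of }w)\},$$
over the heard pairs $(w,s)$ in which $w$ is an answer for $J$ with that name.

One player is *older* than another if she arrived earlier, with ties broken by names. An answer with a nonblank frame field indicates an *offset*: the estimated arrival time plus the frame field, modulo $L$.

**Condition 1.** She had at least $30H$ hits in the last $L$ steps.

**Condition 2.** No answer for $J$ with a blank frame field comes from a name estimated to be older than her.

**Condition 3.** All answers for $J$ with a nonblank frame field indicate the same offset.

When all three first hold, she *commits* to that offset. If no offset is indicated, she commits to that of the next step. She never changes her offset.

### 3.4 Exploitation Phase

A member who completes 150 cycles forms her *roster*. It contains her own name and the names on those answers for the elapsed part of the frame whose frame field is nonblank. Let $d$ be its size. The smallest name belongs to the *leader*, and the others belong to *followers*.

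Let $\theta$ be the tag made of the leader's name and frame field. A follower reads the leader's anchor from the heard messages with this name and frame field. The *frame anchor* $y$ is the leader's anchor if its coordinates sum to $d$, and $(d/K,\dots,d/K)$ otherwise. A player whose data are missing or inconsistent, or who has $d>K$, pulls arm 1 until the frame ends.

At position $a$ of the frame, all random choices below are generated from $\Omega_\theta(a)$, except the leader's private coin. If $d=K$, the arms are assigned to the roster by a uniform bijection at each step. We call such steps *plain*, and no update is made.

Now let $d<K$. The leader keeps a vector $G$, which is zero at the start of the frame. Her *target* $x$ is defined by
$$\operatorname{logit}x_k=\operatorname{logit}y_k+\gamma G_k-\lambda,\qquad \gamma=\frac1{100dL},\tag{1}$$
where $\operatorname{logit}p=\ln\frac p{1-p}$ and $\lambda$ is chosen so that $\sum_kx_k=d$. Put $\xi=x-y$. The followers know $y$ but not $x$.

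Every vector in $[0,1]^K$ with sum $d$ gives the marginals of a random $d$-set. To draw one, lay intervals of these lengths end to end and select those that contain a point of a uniformly shifted copy of $\mathbb Z$ (Madow, 1949).

> **Algorithm 2: Steer, for one step.**
> 1. Draw a $d$-set $S$ with marginals $y$. Put $v_k=1-y_k$ for $k\in S$ and $v_k=y_k$ for $k\notin S$. Let $V=\sum_{k\in S}v_k=\sum_{k\notin S}v_k\in(0,d]$.
> 2. Select at most one pair $(a,b)\in S\times S^c$, each with probability $v_av_b/(2dV)$.
> 3. If a pair is selected, the step is *steered*. The followers take the arms of $S\setminus\{a\}$ in name order. Using a private coin, the leader pulls $b$ with probability
> $$\frac12+2d\Big(\frac{\xi_b}{v_b}-\frac{\xi_a}{v_a}-\frac1V\sum_{k\notin S}\xi_k\Big),\tag{2}$$
> clipped to $[0,1]$, and pulls $a$ otherwise.
> 4. Otherwise the step is *plain*. Draw a new $d$-set with marginals $(y-g)/(1-\alpha)$, and assign it to the roster by a uniform bijection.

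Here $\alpha$ is the probability that the step is steered. The number $g_k$ is the probability, computed for $\xi=0$, that the step is steered and arm $k$ is pulled. Both depend only on $y$.

Let $q_k=(y_k-g_k)/d$. After each step the leader adds to $G$ the vector
$$\hat X_k(t)=\mathbb 1[\text{the step is plain, she pulls }k\text{, and her reward is }1]\,/\,q_k .$$
At the end of the frame she finds the point $z\in\mathcal X_d$ that minimizes
$$\mathrm{kl}(z,x)=\sum_k\Big(z_k\ln\frac{z_k}{x_k}+(1-z_k)\ln\frac{1-z_k}{1-x_k}\Big).$$
She rounds each coordinate of $z$ up or down to a multiple of $1/(LZ)$, preserving the sum. The result lies in $\mathcal X_d$ and is her new anchor.

## 4 Theoretical Analysis

**Theorem 1.** There is an absolute constant $c_0$ with the following property. Let $5K^2\ell\le L\le T$. With probability at least $1-1/(KT)$, a random table is such that Algorithm 1 satisfies
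$$R(I,U)\le c_0\Big(m^2NL\,\ell+\frac{K^3\ell^2\,|I|}{L}\Big)\tag{3}$$
simultaneously for all rewards, all schedules satisfying Assumption 1, all comparators $U$ and all intervals $I$. Here $N$ is the number of epochs of $I$, and the expectation in $R(I,U)$ is over private randomness only.

**Corollary 2.** Given $m$ and an integer $N_0\ge1$, there is an algorithm without collision sensing or shared randomness such that
$$R([T],U)=O\big(mK^{3/2}\sqrt{N_0T}\,\log^{3/2}(KT)\big)$$
whenever $[T]$ has at most $N_0$ epochs. In particular, $N_0=2M+1$ covers the best comparator that changes only with the population.

If $m$ is unknown, one can use $m=K$. If $M$ is unknown, tuning (3) for $N_0=1$ gives $\tilde O(mK^{3/2}M\sqrt T)$.

An *adaptive* adversary chooses $X(t)$, $U_t$ and the arrivals and departures before step $t$ after seeing all earlier pulls. Without shared randomness it can force linear regret, even for two synchronous players who observe collisions (Bubeck et al., 2020). A secret table removes this obstacle.

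**Theorem 3.** Suppose that the table is random and hidden from an adaptive adversary, who always respects Assumption 1 and creates at most $N$ epochs in a given interval $I$. Then (3) holds, with the expectation also taken over the table.

**Proposition 4.** Let $M\le T$. For every algorithm, even a centralized one, there is an instance with $M$ players and $m=1$, and a comparator changing only with the population, such that $R([T],U)\ge\frac1{40}\min\{\sqrt{KMT},T\}$.

So for fixed $K$ the minimax regret is $\tilde\Theta(\sqrt{MT})$. We outline the proof of Theorem 1 here. Appendix B proves all four statements in full.

**Proof outline.** We first analyze a *reference game*. In it, some rows of the table are fixed arbitrarily, but their labels contain no player's name. All other rows are random, and their messages cannot be heard before they are sent. The game stops at the first step $\tau$ at which one of three failures occurs.

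Let $\rho_t$ be the conditional expected regret of step $t$. In each epoch, the steps are *transient* until a frame begins at which all present players are members. From then on they are *steady*. At steady steps, all exploiting players agree on the roster and the frame anchor.

A steady step is a *learning step* if $m_t<K$ and the leader exploits. Let $h_t$ be the number of roaming players and $\kappa_t=(1-1/K)^{h_t}$. At a learning step with target $x_t$, put $\psi_t=\kappa_t\langle\mathbf 1_{U_t}-x_t,X(t)\rangle$. At other steps put $\psi_t=0$. Summing over $t\in I$ with $t\le\tau$,
$$\sum_t\rho_t=\underbrace{\sum_{\text{transient}}\rho_t}_{\mathsf A}+\underbrace{\sum_{\text{steady}}(\rho_t-\psi_t)}_{\mathsf B}+\underbrace{\sum_{\text{steady}}\psi_t}_{\mathsf C}.$$

Term $\mathsf A$ is the cost of admitting newcomers. The oldest newcomer is admitted quickly unless hits are scarce, and in that case the comparator earns little.

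**Lemma 5.** $\mathsf A\le 8m(m+3)NL+62eKH|I|/L$.

Term $\mathsf B$ is the cost of meetings. Members stop roaming at different times, but plain steps leave enough arms free for the remaining ones to finish.

**Lemma 6.** $\mathsf B\le 2mNL+906eKH|I|/L$.

Term $\mathsf C$ is the regret of the leader's mirror descent.

**Lemma 7.** $\mathbb E[\mathsf C]\le 400m^2NL\ell+6K^3\ell|I|/L$.

Since $H=O(K^2\ell^2)$, these bounds have the form (3). To pass to one fixed table, we run the algorithm many times on the same instance and table. Earlier runs expose few rows, so each new run is close to a reference game. This bounds a high moment of the expected regret given the table, which allows a union bound over all instances.

## 5 Limitations and Future Work

The dependence on $K$ and $m$ does not match the lower bound. For a fixed, labeled and synchronous population, the bound of Gan (2026) is better in $K$.

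The rate $\sqrt{MT}$ uses an upper bound on $M$. We do not know whether it can be reached without one, because a newcomer must know how long an existing group can stay silent.

The table has polynomial size and decoding is a scan of it, but the exponents and constants are far too large for practice, and we report no experiments. Finally, our clock relies on all players facing the same rewards. Player-dependent rewards would need another mechanism.

## Appendix A: Related Work

The table lists the closest results. It suppresses factors in $K$ and $m$, and logarithms that multiply powers of $T$.

| | Rewards | Collisions observed | Common clock | Population | Regret |
|---|---|---|---|---|---|
| Rosenski et al. (2016) | i.i.d., known gap | yes | yes | join and leave | $\sqrt{MT}$, gap-dependent |
| Boursier and Perchet (2019) | i.i.d. | no | no | join only | $\log T$, gap-dependent |
| Fan et al. (2025) | i.i.d. | yes | no | join and leave | $M\sqrt T+M\log T/\Delta^2$ |
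| Bande and Veeravalli (2018) | adversarial | yes | yes | limited changes | sublinear; $T^{3/4}$ if fixed |
| Alatur et al. (2020) | adversarial | yes | yes | fixed | $T^{2/3}$ |
| Bubeck et al. (2020) | adversarial | no | yes | fixed | $T^{1-1/(2m)}$ |
| Gan (2026) | adversarial | no | yes | fixed | $\sqrt T$ |
| **EAS** | **adversarial** | **no** | **no** | **join and leave** | $\sqrt{MT}$ |

**Communication.** Gan (2026) is the closest work in technique. It charges communication to the number of positive arms, prunes candidate identities to a short list and responds to the whole list, and infers other players' progress from one's own positive rewards. Our protocol uses all three principles. What we add is a way to decide who exists, and to agree on a clock, when the population is unknown and can be forged.

Zhang et al. (2026) use random codewords over arms and random identifiers for two synchronous players with i.i.d. rewards. Our listening rule is the elimination decoder of group testing (Kautz and Singleton, 1964). Echoing is challenge–response authentication (Needham and Schroeder, 1978). The balance between $ML$ and $T/L$ appears in Rosenski et al. (2016).

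**Learning.** Bubeck et al. (2020) and Gan (2026) let one fast player adapt while the others switch rarely. Algorithm 2 also has one adapting player. However, all players are resampled at every step, and the leader implements the target marginals exactly. No unscheduled communication is needed. Mirror descent for semi-bandits (Audibert et al., 2014) and projection for tracking (Herbster and Warmuth, 2001) are standard.

**Fixing the table.** Replacing shared randomness by a public table follows Newman (1991), as in Bubeck et al. (2020) and Gan (2026). Our argument adapts presampling (Unruh, 2007; Coretti et al., 2018) and the multi-instance method (see Chung et al., 2020) to a decoder that reads the whole table.

## Appendix B: Proofs

### B.1 The reference game

There are at most $Z$ pairs (player, step at which she is present), so $M\le Z$. Rows of the table are labeled by messages and tags. A label *mentions* the names that occur in it, and there are at most two.

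A reference game is specified by:

- a set $W_0$ of labels, with arbitrary fixed values for their rows;
- distinct names for the players, none of which is mentioned in $W_0$.

All other rows are random. The adversary may be adaptive and creates at most $N$ epochs in $I$. The players run Algorithm 1 with one change. A fitting pair $(w,s)$ is *premature* if $w\notin W_0$ and no call with message $w$ began at or before step $s$. Premature pairs are not heard.

Distinct calls carry distinct messages, none of them in $W_0$. Write $s(w)$ for the step at which the call with message $w$ began. Let $\mathcal F_t$ be generated by the adversary's random seed, the private coins and entries of $\Omega$ used through step $t$, and the symbols $C_w(a)$ of sent messages with $a\le t-s(w)$.

Since premature pairs are not heard, $\mathcal F_t$ determines the game through step $t$. The symbols pulled by roaming players at step $t$ are unused before that step. Hence, *given $\mathcal F_{t-1}$, the arms of the roaming players are independent, uniform, and independent of the arms of the exploiting players.*

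Let $z_t=\sum_kX_k(t)$. Let $f_t$ be the conditional expected number of arms with reward 1 that no exploiting player pulls. If $h_t\ge1$, every roaming player has the same conditional probability of a hit:
$$p_t=\frac{f_t}{K}\Big(1-\frac1K\Big)^{h_t-1}\ge\frac{f_t}{eK}.\tag{4}$$
Put $p_t=0$ if $h_t=0$. Let $P(J)=\sum_{t\in J}p_t$, and let $n_j(J)$ count the hits of $j$ in $J$. The *failures* are:

- **(F1)** More than $\Lambda$ distinct messages are heard in one window.
- **(F2)** Some player $j$ roams throughout an interval $J$, and $n_j(J)>2P(J)+n$ or $P(J)>2n_j(J)+2n$.
- **(F3)** Some leader has $G_k>6L$ for some $k$.

The game stops after the first step $\tau$ at which a failure occurs, with $\tau=T$ if there is none. A step is *clean* if no failure has occurred by its end. Note that $\{t\le\tau\}\in\mathcal F_{t-1}$.

If $i$ and $j$ both roam throughout a clean interval $J$, then
$$n_i(J)\le4n_j(J)+5n.\tag{5}$$
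So $13n$ hits for one give at least $2n$ for the other. For $b\ge H$, $5b$ hits for one give at least $b$ for the other.

### B.2 Communication

Lemmas 8–12 concern the clean steps of a reference game.

**Lemma 8.** If $(w,s)$ is heard and $w$ mentions a player's name, then $w$ was sent and $s(w)\le s$. Every answer for $J$ has $s(w)\in J$. An arrival estimate is exact if one of the answers used for it was heard properly.

*Proof.* Such a message is not in $W_0$, and the pair is not premature. This proves the first claim.

An answer $w$ to player $j$ mentions her name, so some player sent it. That player had earlier heard a message carrying the echoed tag. This message also mentions $j$, so it was not heard before $j$ issued the tag. Thus $s(w)$ is later than a step of $J$ and is at most the current step.

Finally, every term in the arrival estimate is at least the true arrival time, with equality when $s=s(w)$. ∎

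**Lemma 9.** Suppose that $i\ne j$ roam throughout $J$, and neither restarts after its first step. If $n_i(J)\ge3H$, then during $J$ player $j$ properly hears all messages of a complete cycle of $i$. One of them echoes a tag that $j$ issued in $J$.

*Proof.* Consider a complete call of either player inside $J$. By (5), the other player has at least $2n$ hits during it. These include a whole window, so she hears the call properly.

Since $n_i(J)\ge3H$, the interval contains two consecutive complete cycles of $i$. Let $Q$ be the last call of the first. We claim that during $Q$ player $i$ properly hears a call of $j$. If $Q$ contains a complete call of $j$, this was just shown. Otherwise $Q$ meets at most two calls of $j$. At most one of its 13 windows meets both, so another window lies inside a single call.

That call of $j$ began in $J$. Indeed, the call of $j$ in progress at the start of $J$ has at most $13n$ hits. By (5), its part in $J$ contains at most $57n$ hits of $i$. But $i$ has at least $H-13n>57n$ hits in $J$ before $Q$.

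Since (F1) has not occurred, the list that $i$ forms after $Q$ has at most $13\Lambda$ tags. Her second cycle echoes all of them, and $j$ properly hears each call of that cycle. ∎

**Lemma 10.** Suppose that a newcomer $j$ performs her test on $J$ and Condition 1 holds. Then she has properly heard an answer for $J$ from every other player who is present throughout $J$.

*Proof.* Let $i$ be such a player. Divide her time into segments: her period as a newcomer, and then her frames. Every completed segment has length at least $L$, so the last $L$ steps of $J$ meet at most two segments. For one of these, say $F$, we have $n_j(F\cap J)\ge15H$.

If $i$ roams throughout $F\cap J$, then $n_i(F\cap J)\ge3H$ by (5), and Lemma 9 applies to $F\cap J$. Otherwise $F$ is a frame in which $i$ has finished roaming. It begins in $J$, because it meets the last $L$ steps. Its roaming part lies in $J$ and has $150H$ hits of $i$, so Lemma 9 applies to that part. ∎

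**Lemma 11.** Members who are present at the same step have the same offset.

*Proof.* Let $i$ be older than $j$, and consider the test at which $j$ committed. Player $i$ was present throughout its interval. By Lemmas 10 and 8, player $j$ heard an answer from $i$ and estimated her arrival time exactly. By Condition 2, that answer had a nonblank frame field, so it indicated the true offset of $i$. By Condition 3, player $j$ adopted this offset. ∎

By Lemmas 8 and 11, the frame field on any answer used for a roster describes the listener's current frame. So the tag $\theta$ chosen by an exploiting player consists of a true name and its owner's age at the start of that frame. In particular $\theta\notin W_0$, and a given entry $\Omega_\theta(a)$ can be used at only one step of the game. *The entries used at a step $t\le\tau$ are therefore uniform given $\mathcal F_{t-1}$.*

**Lemma 12.** Suppose that from the start of a frame through step $t$, the population is constant and consists of members. Then every roster formed in this frame by step $t$ is the whole population. All players who formed one obtain the leader's true anchor and the same $\theta$.

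*Proof.* All members restart together, by Lemma 11. When the first of them reaches $150H$ hits, all have roamed throughout, and each has at least $30H$ hits by (5). By Lemma 9, each has heard from every other an answer and a complete cycle. Since $13\Lambda\ge K$, a cycle carries the whole anchor. By Lemma 8, there are no answers from other names, and no false messages with the leader's name. ∎

### B.3 Steering

**Lemma 13.** Suppose that all $d<K$ players of a roster run Algorithm 2 with the same $y\in\mathcal X_d$ and the same uniform random number.

(a) The algorithm is well defined, the players pull distinct arms, and $\alpha\le1/2$. The probability that the step is plain and the leader pulls $k$ is $q_k\ge y_k/(4d)$.

(b) If $\max_kG_k\le6L$, then $x_k\le2y_k$, and arm $k$ is pulled with probability exactly $x_k$.

*Proof.* (a) Given $S$, a pair is selected with probability $V/(2d)\le1/2$, and it contains a given arm $k$ with probability $v_k/(2d)$. In a steered step, arm $k$ can be pulled only if $k\in S$ or $k=b$. It can be left out only if $k\notin S$ or $k=a$. For $\xi=0$ this gives
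$$g_k\le\frac{y_k}2+\frac{y_k}{4d}\le\frac34y_k,\qquad \alpha-g_k\le\frac{1-y_k}2+\frac{1-y_k}{4d}\le1-y_k.$$
Also $\sum_kg_k=\alpha d$. Hence $(y-g)/(1-\alpha)$ lies in $[0,1]^K$ and has sum $d$. The step is plain with arm $k$ in use with probability $y_k-g_k$, and the leader then receives $k$ with probability $1/d$. The arms are distinct by construction.

(b) Since $G\ge0$ and $x$ and $y$ have the same sum, (1) gives $0\le\lambda\le\gamma\max_kG_k$. So each logit moves by at most $0.06/d$. Both $x_k/y_k$ and $(1-x_k)/(1-y_k)$ then lie in $[e^{-0.06/d},e^{0.06/d}]$. Thus $x_k\le2y_k$ and
$$|\xi_k|\le\frac{\min\{y_k,1-y_k\}}{12d}\le\frac{v_k}{12d}.$$
Each of the three terms in the bracket of (2) has absolute value at most $1/(12d)$, so no clipping occurs.

For $\xi=0$, arm $k$ is pulled with probability $g_k+(y_k-g_k)=y_k$. Now fix $S$, and let $D=\sum_{k\notin S}\xi_k=-\sum_{k\in S}\xi_k$. The bias in (2) moves probability
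$$\phi_{ab}=\frac{v_av_b}{V}\Big(\frac{\xi_b}{v_b}-\frac{\xi_a}{v_a}-\frac DV\Big)$$
from $a$ to $b$. Direct summation gives $\sum_{a\in S}\phi_{ab}=\xi_b$ and $\sum_{b\notin S}\phi_{ab}=-\xi_a$. So the probability of each arm $k$ changes by exactly $\xi_k$. ∎

### B.4 The three regret terms

Steps with no player present have zero regret and are ignored.

**Proof of Lemma 5.** Fix an epoch. Its *change points* are its two ends, the step $\tau$, and the steps in it at which a newcomer becomes a member. There are at most $m+3$ of them. Cut the epoch into blocks of $L$ steps. At most $8(m+3)$ blocks lie within distance $3L$ of a change point, and each contributes at most $mL$ to $\mathsf A$.

Let $Q=[s,s+L)$ be any other block that contains a transient step $t\le\tau$. The interval $[s-3L,s+4L)$ is clean, and the sets of members and of newcomers are constant on it. There is a newcomer. Otherwise, by Lemma 11, a common frame would begin in $[s-L,s)$ and $Q$ would be steady.

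Let $j$ be the oldest newcomer. She has not committed by the end of $Q$, since she would become a member within $L$ further steps.

Suppose that Condition 1 held for $j$ at some step in $[s-L,s+L)$. By Lemma 8, all her answers would come from the current population. By Lemmas 10 and 8, all her arrival estimates would be exact. Condition 2 would hold by the choice of $j$, and Condition 3 would hold by Lemma 11. She would therefore commit. So Condition 1 fails at all these steps.

It follows that $n_j(Q)<30H$, and hence $P(Q)\le62H$. It also follows that no member completes 150 cycles at a step in $[s-L,s+L)$, since (5) would then give $j$ at least $30H$ hits in the last $L$ steps. So everyone roams throughout $Q$. On $Q$ we therefore have $f_t=z_t$, and (4) gives $\rho_t\le z_t\le eKp_t$.

The block contributes at most $62eKH$. Over all epochs there are at most $|I|/L$ such blocks. ∎

**Proof of Lemma 6.** Fix a steady step $t\le\tau$, and write $u=\mathbf 1_{U_t}$ and $X=X(t)$. By Lemma 12, the exploiting players follow one common assignment. If $h_t=0$, then $\rho_t=\psi_t$. This follows from Lemma 13(b) when $m_t<K$, and both sides vanish when $m_t=K$.

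Let $h_t\ge1$. The assignment is plain with probability at least $1/2$. In that case each arm is either unused, or assigned to a roaming player with probability $h_t/m_t$. Hence $f_t\ge h_tz_t/(2K)$, which also holds if everyone roams. Consequently
$$(1-\kappa_t)z_t\le h_tz_t/K\le2f_t.$$
The exploiting players pull distinct arms, so their expected reward is $\kappa_t(z_t-f_t)$. Therefore
$$\rho_t\le\langle u,X\rangle-\kappa_t(z_t-f_t)\le\kappa_t\big(\langle u,X\rangle-z_t\big)+3f_t\le\psi_t+3eKp_t.$$
The last inequality uses (4), together with $z_t\ge\langle x_t,X\rangle$ at a learning step and $z_t\ge\langle u,X\rangle$ at any other step.

In each epoch, the last steady frame that enters the sum contributes at most $2mL$, since $\rho_t-\psi_t\le2m$. The earlier steady frames are complete and clean, and there are at most $|I|/L$ of them in total. In such a frame, the player who roams longest does so at every step with $p_t>0$, and she has at most $150H$ hits. The frame thus has $\sum_tp_t\le302H$ and contributes at most $906eKH$. ∎

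**Proof of Lemma 7.** In an epoch with $d<K$ players, let $u=\mathbf 1_{U_t}$ and
$$u'=(1-K\delta)u+\delta d\,\mathbf 1\in\mathcal X_d .$$
Replacing $u$ by $u'$ lowers each $\psi_t$ by at most $K\delta d\le5K^3\ell/L$.

By Lemma 12, the leader is the same at all steady steps of the epoch. Her first target there lies in $\mathcal X_d$. After her first anchor update, her anchor has sum $d$ and is used as the frame anchor. So between learning steps her target changes only through (1) and through projection and rounding. Also $\gamma\hat X_k(t)\le4\gamma d/\delta\le1$. Telescoping Lemma 18 over the learning steps of the epoch gives
$$\sum_t\langle u'-x_t,\hat X(t)\rangle\le\frac{3d\ell+1}{\gamma}+\gamma\sum_t\sum_kx_{t,k}\hat X_k(t)^2.\tag{6}$$
The first term is at most $400m^2L\ell$.

Whether $t$ is a learning step is determined by $\mathcal F_{t-1}$. At such a step only roaming players can collide with the leader. Lemma 13 therefore gives
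$$\mathbb E[\hat X(t)\mid\mathcal F_{t-1}]=\kappa_tX(t),\qquad \gamma\,\mathbb E\Big[\sum_kx_{t,k}\hat X_k(t)^2\,\Big|\,\mathcal F_{t-1}\Big]\le\gamma\sum_k\frac{x_{t,k}}{q_k}\le8\gamma dK\le\frac KL .$$
Sum (6) over the epochs and take expectations. ∎

Let $\bar R$ be the sum of the bounds in Lemmas 5–7. We have shown that in every reference game, the expected regret on $I\cap[1,\tau]$ is at most $\bar R$.

### B.5 Unlikely events

**Lemma 14.** In a reference game, each of the following has probability at most $Z^{-3}$: failure (F2), failure (F3), and the event that a premature pair fits some window.

*Proof.* For (F2), fix a player and an interval. Apply Lemma 17 with $b=n$ to the indicators of her hits, set to zero after $\tau$. A union bound gives probability at most $2ZT^2e^{-n}\le Z^{-3}$.

For (F3), fix a player, the first step of a frame, and an arm $k$. When she acts as leader, her entry of $\Omega$ is uniform given the past. By Lemma 13(a), $\hat X_k(t)$ has conditional mean at most 1, and it is at most $4K/\delta=4L/(5\ell)$. Lemma 17 with $b=5\ell$, applied after rescaling, gives $G_k\le2L+4L$ except with probability $Z^{-5}$. There are at most $ZTK=Z^2$ choices.

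For premature pairs, fix a player, the step at which one of her windows opens, a message $w\notin W_0$, and $s\in(-T,T]$. Whether a call with message $w$ begins by step $s$ is decided before any symbol of $C_w$ is used. Suppose that none does. Then through any step $t\ge s$, the game uses only symbols $C_w(a)$ with $a<t-s$. So $C_w(t-s)$ is uniform given $\mathcal F_t$ and all earlier symbols of $C_w$.

Each hit of the window at a step $t\ge s$ therefore rules out $(w,s)$ with conditional probability $1/K$. The pair is premature and fits with probability at most $e^{-n/K}\le Z^{-80}$. There are at most $ZT\cdot|W|\cdot2T\le Z^{33}$ choices. ∎

Say that a message *fits* a window if it does so for some $s$. For a fixed window and a random row, this has probability at most $\beta=Te^{-n/K}$. Note that $|W|\beta\le e^{-49\ell}$.

**Lemma 15.** With probability at least $1-Z^{-2}$, a random table is such that no possible window is fitted by more than $\Lambda$ messages.

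*Proof.* There are at most $Z^n\le e^{80K\ell^2}$ windows. Since the rows are independent, each window violates the claim with probability at most $(|W|\beta)^\Lambda\le e^{-98K\ell^2}$. ∎

### B.6 From the reference game to the algorithm

Run the actual algorithm, and abort if (F1) occurs. Let $Y=0$ for an aborted run. Otherwise let $Y$ be $Z$ plus the realized regret on $I$. Then $0\le Y\le2Z$.

**Lemma 16.** If at most $Z^6$ rows are fixed arbitrarily and the others are random, then $\mathbb E[Y]\le Z+\bar R+1/2$.

*Proof.* Let $W_0$ be the set of labels of the fixed rows. Draw the names of all potential players in advance. They are distinct and not mentioned in $W_0$, except with probability $Z(2Z^6+Z)/Z^{10}\le3Z^{-3}$.

Given such names, couple the run with the reference game. Exclude the three events of Lemma 14. The two games then agree through step $\tau$, and either no failure occurs or the run is aborted at $\tau$. In both cases $Y$ is at most $Z$ plus the regret of the reference game on $I\cap[1,\tau]$.

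This upper bound is always nonnegative, and its expectation is at most $Z+\bar R$. The excluded events add at most $2Z\cdot6Z^{-3}\le1/2$. ∎

**Proof of Theorem 3.** Apply Lemma 16 with no fixed rows. By Lemma 15, the run is aborted with probability at most $Z^{-2}$. Hence $R(I,U)\le\bar R+1/2+2/Z$. ∎

**Proof of Theorem 1.** An *instance* consists of binary rewards, a schedule, a comparator and an interval. There are at most
$$2^Z\,(T^2+1)^Z\,2^Z\,T^2\le e^{Z^2}$$
instances. Fix one, and compute $\bar R$ with its own values of $N$ and $\max_tm_t$. We may assume $\bar R\le Z$, since the regret never exceeds $Z$.

Draw one random table. Run the algorithm $Z^4$ times on this instance and table, with independent private randomness, obtaining $Y_1,Y_2,\dots$. Reveal the table as follows.

- Whenever a row is used to choose an arm, expose the whole row.
- Whenever a window is completed, test the messages in a fixed order. Expose the row of each message that fits. For each other message, record only that it does not fit.
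- Abort the run as soon as $\Lambda+1$ messages fit one window.

A run exposes at most $Z(\Lambda+2)\le Z^2$ rows and completes at most $Z$ windows. Its private randomness and the recorded information determine its value of $Y$.

Condition on the private randomness and the records of the first $i<Z^4$ runs. Each query concerned a single row and was determined by earlier information, so the unexposed rows remain independent. Each is conditioned only on not fitting a list of at most $Z^5$ windows, an event of probability at least $1-Z^5\beta$. Unexposed rows of $\Omega$ are not conditioned at all.

Hence the conditional law of the table is within total variation distance $|W|Z^5\beta\le Z^{-44}$ of a law covered by Lemma 16. This gives
$$\mathbb E[Y_{i+1}\mid\text{first }i\text{ runs}]\le Z+\bar R+1.$$

Let $\bar Y=\mathbb E[Y\mid\text{table}]$. The runs are independent given the table, so
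$$\mathbb E\big[\bar Y^{Z^4}\big]=\mathbb E[Y_1\cdots Y_{Z^4}]\le(Z+\bar R+1)^{Z^4}.$$
Since $Z+\bar R+2\le3Z$, Markov's inequality gives
$$\Pr[\bar Y\ge Z+\bar R+2]\le\Big(1-\frac1{3Z}\Big)^{Z^4}\le e^{-Z^3/3}.$$

Take a union bound over the instances and use Lemma 15. With probability at least $1-1/Z$, the table never causes an abort and satisfies $\bar Y<Z+\bar R+2$ for every instance. For such a table $\bar Y=Z+R(I,U)$, so $R(I,U)\le\bar R+2$ for every instance. This is (3). Rewards in $[0,1]$ follow by averaging over their binary roundings. ∎

### B.7 Tuning and the lower bound

**Proof of Corollary 2.** Let $L^*=K^{3/2}\sqrt{\ell T/N_0}/m$. Then
$$m^2N_0L^*\ell=\frac{K^3\ell^2T}{L^*}=mK^{3/2}\ell^{3/2}\sqrt{N_0T}.$$
If $5K^2\ell\le L^*\le T$, apply Theorem 1 with $L=\lceil L^*\rceil$. Otherwise the displayed quantity is at least $mT/5$, and every algorithm meets the bound. ∎

**Proof of Proposition 4.** Let the players be present one after another, each for $b=\lfloor T/M\rfloor\ge T/(2M)$ steps. Draw the rewards of each stretch independently from the distribution in Lemma 19, and let $U_t$ be the best arm of the stretch. Given the earlier stretches, any controller acts as a single-player algorithm. The average regret is therefore at least
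$$\frac M{20}\min\{\sqrt{Kb},b\}\ge\frac1{40}\min\{\sqrt{KMT},T\}.$$
Some reward sequence has at least this regret. ∎

## Appendix C: Technical Lemmas

**Lemma 17.** Let $\zeta_t\in[0,1]$ be a finite adapted sequence with conditional means $\mu_t$. For $b>0$, each of the inequalities
$$\sum_t\zeta_t\le2\sum_t\mu_t+b,\qquad \sum_t\mu_t\le2\sum_t\zeta_t+2b$$
fails with probability at most $e^{-b}$.

*Proof.* By convexity, the conditional means of $e^{\zeta_t}$ and $e^{-\zeta_t}$ are at most $e^{2\mu_t}$ and $e^{-\mu_t/2}$. Apply Markov's inequality to $\exp\sum_t(\zeta_t-2\mu_t)$ and to $\exp\sum_t(\mu_t/2-\zeta_t)$. ∎

**Lemma 18.** Let $u\in\mathcal X_d$.

(a) For $y\in\mathcal X_d$, we have $\mathrm{kl}(u,y)\le3d\ell$.

(b) Let $x,x'\in(0,1)^K$ have sum $d$, with $\operatorname{logit}x'_k=\operatorname{logit}x_k+b_k-\lambda$ for some $b\in[0,1]^K$. Then
$$\mathrm{kl}(u,x')\le\mathrm{kl}(u,x)+\langle x-u,b\rangle+\sum_kx_kb_k^2.$$

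(c) The projection and rounding of Section 3.4 increase $\mathrm{kl}(u,\cdot)$ by at most $1/T$.

*Proof.* (a) By convexity it suffices to treat the indicator vector of a $d$-set in place of $u$. Use $-\ln y_k\le\ln(1/\delta)$ on the set and $-\ln(1-y_k)\le y_k\ln(1/\delta)/(1-\delta)$ off it. Then use $\delta\le1/2$ and $\ln(1/\delta)\le\ell$.

(b) Regard $x'$ as a function of $\lambda$. Then $\mathrm{kl}(u,x')$ is convex in $\lambda$, with derivative $\sum_k(u_k-x'_k)$. So the actual $\lambda$ minimizes it. Comparing with $\lambda=0$ gives
$$\mathrm{kl}(u,x')-\mathrm{kl}(u,x)\le\sum_k\Big(\ln\big(1+x_k(e^{b_k}-1)\big)-u_kb_k\Big).$$
Now use $\ln(1+a)\le a$ and $e^{b_k}-1\le b_k+b_k^2$.

(c) For the projection $z$ of $x$, first-order optimality gives
$$\mathrm{kl}(u,x)-\mathrm{kl}(u,z)-\mathrm{kl}(z,x)=\langle\operatorname{logit}z-\operatorname{logit}x,\;u-z\rangle\ge0.$$
On $[\delta,1-\delta]^K$, each partial derivative of $\mathrm{kl}(u,\cdot)$ has absolute value at most $2/\delta$. Rounding therefore adds at most $2K/(\delta LZ)\le1/T$. ∎

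**Lemma 19** (Auer et al., 2002, Theorem 5.1). For every $K\ge2$ and horizon $b$, there is a distribution on reward sequences in $[0,1]$ under which every single-player bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{Kb},b\}$ against the best arm in hindsight.
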